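# A Nested-Ball Proof of a Kantorovich-type Theorem for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Dontchev, Preininger, Roubal and Veliov proved a Kantorovich-type theorem for the inclusion $f(x)+F(x)\ni 0$ in Banach spaces, with $f$ continuous and $F$ having closed graph. Its hypotheses are uniform metric regularity of the partial linearizations, a bound on the linearization error, and a small initial residual. We give a short, self-contained proof of the whole theorem with the same constants. Each iterate is surrounded by a ball whose radius is a fixed multiple of its residual, and a Newton step takes this ball to one contained in it. One inequality between consecutive radii then gives a solution and all the convergence rates. We also show that, under the same hypotheses, the r-superlinear and r-quadratic rates in the theorem are q-rates.

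**Key Words.** Newton's method, generalized equation, metric regularity, Kantorovich theorem, nested balls, rate of convergence.

**AMS Subject Classification (2010)** 49J53, 65J15, 90C30.

## 1 Introduction

Kantorovich's theorem [8] deduces both the existence of a zero and the convergence of Newton's method from data around the starting point. Bartle [1] allowed the derivative to be evaluated away from the current iterate, and Qi and Sun [11] obtained a result of the same kind for nonsmooth equations. Cibulka, Dontchev, Preininger, Roubal and Veliov [2] brought these variants together for the generalized equation

$$f(x)+F(x)\ni 0. \tag{1}$$

Here, and throughout, $X$ and $Y$ are Banach spaces, $f:X\to Y$ is continuous, and $F:X\rightrightarrows Y$ has closed graph. The method they study is

$$f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1})\ni 0,\qquad k=0,1,\dots, \tag{2}$$

where the bounded linear operator $A_k=\mathcal A_k(x_0,\dots,x_k):X\to Y$ is a prescribed function of the iterates found so far. Their main result, [2, Theorem 2.2], is restated below as Theorem 2.1.

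The proof in [2], which is the only earlier one known to us, runs a three-part induction. Partial geometric sums are carried along to keep both the iterates and the right-hand sides of the subproblems within the region of regularity. The steps are bounded by products of all previous relative linearization errors. These bounds are summed to obtain a Cauchy sequence, and summed again to build a majorant of the error, from which the rates are extracted.

Two observations make this bookkeeping unnecessary. First, the two radii $a$ and $b$ in the hypotheses can be merged into one, $\min\{a,\kappa b\}$, within which the subproblem is regular however the current point was reached. Second, the current residual, multiplied by a suitable constant, is itself a majorant of the error, and the balls with these radii are nested. The proof then needs no series, no products and no separate first step.

We retain from [2] the way the subproblem is written in terms of the mapping $G_k$ below, the use of a slightly enlarged regularity constant, the formula for the residual, and the closed-graph and uniqueness arguments. The other ingredients also have precedents. Reducing a residual by repeatedly solving a regular approximate problem is the iteration of Lyusternik and Graves; see [7] and [4, Chapter 5]. Our radius is modeled on the familiar fact that a $q$-contraction $T$ maps the ball with center $x$ and radius $\|Tx-x\|/(1-q)$ into itself. Families of sets that the Newton step carries into one another underlie nondiscrete induction [10] and the majorant arguments in [5, 6]. Balls with radii taken from a scalar Newton sequence occur in the proof of the smooth result [2, Theorem 3.4].

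Among related results, Klatte and Kummer [9] give a Kantorovich-type statement about all Newton sequences under metric regularity. Closest in spirit to our argument is the recent paper of Roubal [12] on a different algorithm, the semismooth\* Newton method in $\mathbb R^n$. There the distance from $(x_k,0)$ to the graph contracts, and summing the steps bounds the error by a multiple of that distance, which also gives q-rates.

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r\ge 0$, and $\operatorname{gph}\Phi$ for the graph of $\Phi:X\rightrightarrows Y$. The distance to the empty set is $+\infty$. Following [2, 4], $\Phi$ is *metrically regular* at $x_0$ for $y_0\in\Phi(x_0)$ with constant $\kappa$ and neighborhoods $U$ and $V$ when $\operatorname{gph}\Phi\cap(U\times V)$ is closed and

$$\operatorname{dist}\big(x,\Phi^{-1}(v)\big)\le\kappa\operatorname{dist}\big(v,\Phi(x)\big)\qquad\text{for all }x\in U,\ v\in V.$$

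It is *strongly* metrically regular when, in addition, $\Phi^{-1}(v)\cap U$ has at most one point for each $v\in V$. The only result used in the proof of the main theorem is Cantor's intersection theorem: in a complete metric space, a decreasing sequence of nonempty closed sets whose diameters tend to zero has a common point.

## 2 Main theorem

**Theorem 2.1** (Cibulka, Dontchev, Preininger, Roubal and Veliov). *Let $a,b,\kappa>0$, $\delta\ge0$, $\omega:[0,a]\to[0,\delta]$, $x_0\in X$ and $y_0\in f(x_0)+F(x_0)$. Assume that*

*(A1) $\kappa\delta<1$ and $\|y_0\|<(1-\kappa\delta)\min\{a/\kappa,\,b\}$.*

*Assume also that, whenever $k\ge0$ and $x_1,\dots,x_k\in\mathbb B_a(x_0)$, the operator $A_k=\mathcal A_k(x_0,\dots,x_k)$ satisfies the following two conditions:*

*(A2) the mapping $G_k(x):=f(x_0)+A_k(x-x_0)+F(x)$ is metrically regular at $x_0$ for $y_0$ with constant $\kappa$ and neighborhoods $\mathbb B_a(x_0)$ and $\mathbb B_b(y_0)$;*

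*(A3) $\|f(x)-f(x_k)-A_k(x-x_k)\|\le\omega(\|x-x_k\|)\,\|x-x_k\|$ for all $x\in\mathbb B_a(x_0)$ with $\|x-x_k\|\le a$.*

*Then, for each $\alpha\in(\kappa\delta,1)$, iteration (2) admits a sequence $\{x_k\}\subset\operatorname{int}\mathbb B_a(x_0)$ that starts at $x_0$, converges to a solution $\bar x\in\operatorname{int}\mathbb B_a(x_0)$ of (1), and satisfies*

$$\|x_k-\bar x\|<\alpha^k a,\qquad \operatorname{dist}\big(0,f(x_k)+F(x_k)\big)\le\alpha^k\|y_0\|\qquad\text{for all }k\ge0. \tag{3}$$

*Furthermore, there are positive numbers $\varepsilon_k\to0$ with $\|x_k-\bar x\|\le\varepsilon_k$ for which the following hold.*

*(i) If $\omega(\xi)\to0$ as $\xi\downarrow0$, then $\varepsilon_{k+1}/\varepsilon_k\to0$ (r-superlinear convergence).*

*(ii) If $\omega(\xi)\le L\xi$ on $[0,a]$ for some $L>0$, then for each $C>\alpha L/\delta$ (each $C>0$ if $\delta=0$) we have $\varepsilon_{k+1}<C\varepsilon_k^2$ for all large $k$ (r-quadratic convergence).*

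*Finally, if the metric regularity in (A2) is strong, with the same constant and neighborhoods, then $\{x_k\}$ is the only sequence in $\mathbb B_a(x_0)$ that starts at $x_0$ and satisfies (2).*

The restriction $\|x-x_k\|\le a$ in (A3) is not written in [2]. It keeps the argument of $\omega$ in its domain, and can only weaken the hypothesis.

**Proof.** Put $r:=\min\{a,\kappa b\}$. By (A1), $\kappa\|y_0\|<(1-\kappa\delta)r$. Hence we can fix $\lambda>\kappa$, close to $\kappa$, such that

$$q:=\lambda\delta\le\alpha\qquad\text{and}\qquad\lambda\|y_0\|<(1-q)r.$$

To a pair $(x_k,y_k)\in\operatorname{gph}(f+F)$ we attach the ball

$$B_k:=\mathbb B_{\varepsilon_k}(x_k),\qquad \varepsilon_k:=\frac{\lambda\|y_k\|}{1-q}.$$

Note that $\varepsilon_0<r$. We construct such pairs so that (2) holds and, with $s_k:=\|x_{k+1}-x_k\|$,

$$s_k\le(1-q)\,\varepsilon_k,\qquad \varepsilon_{k+1}\le\lambda\,\omega(s_k)\,\varepsilon_k\le q\,\varepsilon_k. \tag{4}$$

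Adding these inequalities gives $s_k+\varepsilon_{k+1}\le\varepsilon_k$, so (4) implies $B_{k+1}\subset B_k$.

*The step.* Suppose that the pairs with indices $0,\dots,k$ have been found, where $k\ge0$. Then $x_0,\dots,x_k\in B_0\subset\mathbb B_r(x_0)$, so (A2) and (A3) apply to $A_k$. With $v_k:=f(x_0)-f(x_k)-A_k(x_0-x_k)$ we have

$$G_k(x)=v_k+f(x_k)+A_k(x-x_k)+F(x).$$

Thus $G_k^{-1}(v_k)$ is the set of points $x_{k+1}$ satisfying (2), and $v_k+y_k\in G_k(x_k)$. By (A3) at $x=x_0$ and (A1),

$$\|v_k-y_0\|\le\delta r+\|y_0\|<\kappa\delta b+(1-\kappa\delta)b=b. \tag{5}$$

Therefore (A2) gives $\operatorname{dist}(x_k,G_k^{-1}(v_k))\le\kappa\|y_k\|$. Since $\lambda>\kappa$, we can choose $x_{k+1}\in G_k^{-1}(v_k)$ with

$$s_k\le\lambda\|y_k\|=(1-q)\varepsilon_k$$

(take $x_{k+1}=x_k$ if $y_k=0$). In particular, $x_{k+1}\in B_k\subset\mathbb B_a(x_0)$ and $s_k\le\varepsilon_0<a$. By (2), the vector

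$$y_{k+1}:=f(x_{k+1})-f(x_k)-A_k(x_{k+1}-x_k)$$

belongs to $f(x_{k+1})+F(x_{k+1})$, and (A3) at $x=x_{k+1}$ gives

$$\|y_{k+1}\|\le\omega(s_k)\,s_k\le\lambda\,\omega(s_k)\,\|y_k\|. \tag{6}$$

Multiplying by $\lambda/(1-q)$ completes the proof of (4).

*The limit.* The closed balls $B_k\subset\operatorname{int}\mathbb B_a(x_0)$ are nested and have radii $\varepsilon_k\le\alpha^k\varepsilon_0$, so they have a common point $\bar x$. Then $\|x_k-\bar x\|\le\varepsilon_k<\alpha^ka$ and $\|y_k\|\le\alpha^k\|y_0\|$, which proves (3). The points $(x_k,\,y_k-f(x_k))$ of the closed set $\operatorname{gph}F$ converge to $(\bar x,-f(\bar x))$, so $\bar x$ solves (1).

*The rates.* Suppose that all $\varepsilon_k$ are positive. Then $\delta>0$ and $s_k>0$ by (6), and $s_k\le\varepsilon_k\to0$. By (4),

$$\varepsilon_{k+1}/\varepsilon_k\le\lambda\,\omega(s_k).$$

The right side tends to zero in case (i), and is at most $\lambda L\varepsilon_k\le(\alpha L/\delta)\varepsilon_k$ in case (ii). If instead some radius is zero, then $x_k=\bar x$ from that index on, and both claims hold once each zero radius $\varepsilon_k$ is replaced by $2^{-3^k}$.

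*Uniqueness.* Let a sequence in $\mathbb B_a(x_0)$ satisfy (2) and agree with ours up to index $k$. It has the same $A_k$ and $v_k$, so its next term lies in $G_k^{-1}(v_k)\cap\mathbb B_a(x_0)$. By (5) and strong regularity, this set is $\{x_{k+1}\}$. By induction the two sequences coincide. $\square$

**Remark 2.2.** The proof applies to every run of (2) whose steps obey $\|x_{k+1}-x_k\|\le\lambda\|y_k\|$, and it shows that such a step is always available. Along any such run, $\|x_k-\bar x\|\le\lambda\|y_k\|/(1-\lambda\delta)$ is a computable error bound.

**Remark 2.3.** If $\omega(\xi)\le L\xi^\beta$ on $[0,a]$ with $L>0$ and $\beta\in(0,1]$, then (4) shows that the radii satisfy $\varepsilon_{k+1}\le\lambda L\,\varepsilon_k^{1+\beta}$. This is the r-rate $1+\beta$ of [2, Remark 2.3].

## 3 Some special cases

This section is not needed for Theorem 2.1. We first observe that, because the radii are proportional to the residuals, the fast rates hold for the errors themselves. Comparing errors with step lengths is a standard device in the study of superlinear convergence; see [3, 10].

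**Corollary 3.1.** *Under the assumptions of Theorem 2.1, let $\lambda$, $x_k$, $y_k$, $s_k$ and $\bar x$ be as in its proof, and put $e_k:=\|x_k-\bar x\|$. Either $x_k=\bar x$ for all large $k$, or all $s_k$ are positive and the following hold.*

*(a) If $\|y_{k+1}\|/s_k\to0$, then $e_{k+1}/e_k\to0$.*

*(b) If $\|y_{k+1}\|\le Ls_k^2$ for some $L>0$ and all $k$, then $\limsup_{k\to\infty}e_{k+1}/e_k^2\le\lambda L$.*

*In particular, the convergence is q-superlinear in case (i) of Theorem 2.1 and q-quadratic in case (ii).*

**Proof.** If the sequence is not eventually constant, then all radii are positive, and hence so are all $s_k$. In both (a) and (b),

$$|e_k-s_k|\le e_{k+1}\le\frac{\lambda\|y_{k+1}\|}{1-q}=o(s_k),$$

so $e_k/s_k\to1$. Since $s_{k+1}\le\lambda\|y_{k+1}\|$, we have $s_{k+1}/s_k\to0$ in case (a) and $s_{k+1}/s_k^2\le\lambda L$ in case (b). Replacing the steps by the asymptotically equal errors proves (a) and (b). The last assertion follows from (6). $\square$

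The next statement is [2, Theorem 3.1]. In [2] it is derived by restarting the iteration near $\bar x$ and applying two local convergence theorems from [4]. Corollary 3.1 gives it directly.

**Theorem 3.2.** *Let $a,b,\kappa,\delta>0$ and $(x_0,y_0)\in\operatorname{gph}(f+F)$ satisfy (A1), and let $f$ be continuously differentiable on an open set containing $\mathbb B_a(x_0)$. Suppose that, for each $z\in\mathbb B_a(x_0)$, condition (A2) holds with $Df(z)$ in place of $A_k$, and*

$$\|f(x)-f(z)-Df(z)(x-z)\|\le\delta\|x-z\|\qquad\text{for all }x\in\mathbb B_a(x_0).$$

*Then (2) with $A_k=Df(x_k)$ admits a sequence that starts at $x_0$ and converges q-superlinearly to a solution $\bar x\in\operatorname{int}\mathbb B_a(x_0)$ of (1), possibly reaching it in finitely many steps. The convergence is q-quadratic if $Df$ is Lipschitz continuous on $\mathbb B_a(x_0)$.*

**Proof.** Apply Theorem 2.1 with $\omega\equiv\delta$ and any $\alpha\in(\kappa\delta,1)$. The residuals are

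$$y_{k+1}=\int_0^1\big[Df(x_k+t(x_{k+1}-x_k))-Df(x_k)\big](x_{k+1}-x_k)\,dt.$$

Continuity of $Df$ at $\bar x$ gives $\|y_{k+1}\|=o(s_k)$. If $Df$ has Lipschitz constant $\ell$, then $\|y_{k+1}\|\le\frac{\ell}{2}s_k^2$. Now use Corollary 3.1. $\square$

We close with an example showing that, apart from the arbitrarily small gap between $\lambda$ and $\kappa$, the balls in the proof cannot be made smaller.

**Example 3.3.** Let $X=Y=\mathbb R$, $0<\delta<1$, $f(x)=(1-\delta)x$, $F\equiv\{0\}$ and $A_k\equiv1$. Conditions (A2) and (A3) hold with $\kappa=1$ and $\omega\equiv\delta$, and (A1) holds when $|x_0|<\min\{a,b\}$. The iteration is $x_{k+1}=\delta x_k$, the solution is $\bar x=0$, and $y_k=(1-\delta)x_k$. Thus $|x_k-\bar x|=\kappa|y_k|/(1-\kappa\delta)$ for every $k$, which is the limit of the radius $\varepsilon_k$ as $\lambda\downarrow\kappa$.
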